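\documentclass[10pt, letterpaper]{IEEEtran}
\usepackage{amsmath, amssymb}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Pe}{\mathcal{P}^{\rm CBE}_{\rm NC}(T)}
\allowdisplaybreaks

\begin{document}
\title{A Short Proof of the Error Bound for\\ Concurrent Beam Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Concurrent beam exploration (\texttt{CBE}) searches for the best of $N$ millimeter wave beams in $T$ slots by running a likelihood ratio test (LRT) on each of $\log N$ beam groups. Ghatak's main theorem on \texttt{CBE} bounds the probability of beam selection error by $L_1 \log N \exp(-GT/(2N\sigma^2\log N))$, where $G$ is the gain of the best beam, $\sigma^2$ is the noise power, and $L_1$ vanishes with the sidelobe gain. We prove this in a few lines, from the fact that a weighted geometric mean of the two likelihoods is a multiple of a third Gaussian density. The proof needs no chi-squared law, Marcum Q-function, or Bessel function, and it gives an explicit $L_1$ that vanishes uniformly in $T$.

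The threshold printed in the original paper is not that of the LRT. For the printed threshold, we prove the same inequality with explicit constants, and we show that the claim $L_1 \to 0$ is false.
\end{abstract}

\section{Introduction}
\subsection{Context and Background}
A millimeter wave base station must find the beam that points to the user before it can send data. If $N$ beams are probed one at a time within a deadline of $T$ slots, each is observed only $T/N$ times. The \texttt{CBE} algorithm of Ghatak~\cite{ghatak} activates half of the beams at once and learns one binary digit of the best index from each such beam group (BG). Every decision then rests on $T/\log N$ observations.\footnote{We write $\log$ for the binary logarithm and $\ln$ for the natural one.}

The main result for this algorithm, \cite[Theorem~1]{ghatak}, is an exponential error bound whose prefactor tends to zero with the sidelobe gain. That theorem is our subject. The results of \cite{ghatak} on changing environments concern other algorithms and are not treated here.

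\subsection{Related Work}
{\bf On grouped exploration:} Shabara {\it et al.}~\cite{shabara} designed beam measurements from linear block codes, including Hamming codes. The reward model of \cite{ghatak}, a Gaussian whose variance is proportional to its mean, is taken from Wei {\it et al.}~\cite{wei}. Parupudi and Ghatak~\cite{parupudi} later applied the same grouping to more general bandits. Their bounds are stated for bounded rewards and for Gaussian rewards with a common variance. For the theorem considered here, we know of no argument other than the one in \cite{ghatak}.

{\bf On error bounds for binary tests:} Bounding the smaller of two likelihoods by a weighted geometric mean is the classical method of Chernoff~\cite{chernoff}, in the form used by Hellman and Raviv~\cite{hellman}. It is also well known that such a mean, once normalized, stays within an exponential family. Nielsen gave closed forms for the resulting Chernoff information, both for one-parameter families~\cite{nielsen1} and for univariate Gaussians~\cite{nielsen2}. The lower tail estimate that we derive in Appendix~\ref{app:miss} is a known Chernoff bound; see, e.g., Rossell~\cite[Lemma~S2]{rossell}. None of these tools is ours. We apply them to \texttt{CBE}, with a weight chosen to make the calculation immediate, and we prove everything that we use.

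\subsection{Motivation}
The argument in \cite{ghatak} computes a threshold, identifies the law of the test statistic as non-central chi-squared, and expresses missed detection and false alarm through the generalized Marcum Q-function. It then bounds each of them with a Cauchy--Schwarz estimate from \cite{annamalai} and a Bessel function inequality from \cite{luke}, and takes the limits of the two resulting constants. All of these steps can be avoided by treating the two errors together. Doing so also closes a gap, since the false alarm limit claimed in \cite{ghatak} fails for the threshold computed there.

\subsection{Contributions and Organization}
\begin{itemize}
\item For \texttt{CBE} with the LRT, we prove the error bound and the vanishing of its prefactor from one identity between densities and a union bound (Theorem~\ref{thm:main}). The bound holds for all gains, noise powers, and deadlines.
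\item For \texttt{CBE} with the printed threshold, we prove the same inequality by comparing densities, and we show that its prefactor cannot vanish (Theorem~\ref{thm:printed}).
\end{itemize}
Section~\ref{sec:model} states the model and the claim. Section~\ref{sec:main} contains the whole proof of the main result. Section~\ref{sec:printed} deals with the printed threshold and compares constants, and Section~\ref{sec:conc} concludes.

\section{System Model and Problem Statement}
\label{sec:model}
\subsection{Beam Grouping and Rewards}
We use the model of \cite[Section~III]{ghatak}. The beams are indexed by $0, \ldots, N-1$, where $N \geq 2$ is a power of two. The best beam $i^*$ has gain $G$ and every other beam has gain $g$, with $0 < g < G$. For $k = 1, \ldots, \log N$, the BG $B_k$ consists of the $N/2$ beams whose $k$-th binary digit is $1$.

Each BG is activated for $n = T/\log N$ slots, where $n$ is a positive integer. This yields independent observations $y_1, \ldots, y_n$ with law $\mathcal{N}(\mu, 2\sigma^2\mu)$. The mean $\mu$ equals $\mu_0$ if $i^* \notin B_k$ and $\mu_1$ if $i^* \in B_k$, where
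\begin{align*}
\mu_0 = g, \qquad \mu_1 = \frac{2G}{N} + \left(1 - \frac{2}{N}\right) g > \mu_0 .
\end{align*}
We write $u = \sqrt{\mu_0}$, $v = \sqrt{\mu_1}$, $\kappa = 1/(4\sigma^2)$, and $S = \sum_{j} y_j^2$. Since $\mu_1 \geq 2G/N$, the exponent of interest satisfies
\begin{align}
E := \frac{GT}{2N\sigma^2 \log N} = n\kappa\,\frac{2G}{N} \leq n\kappa v^2 .
\label{eq:E}
\end{align}

\subsection{Beam Selection Strategy}
Let $q_\mu$ be the joint density of ${\bf y} = (y_1, \ldots, y_n)$ when the mean is $\mu > 0$. Detection in \cite[Section~III-C]{ghatak} is specified as the LRT, which declares the user present in $B_k$ when $q_{\mu_1}({\bf y}) > q_{\mu_0}({\bf y})$. (The threshold formula printed there is discussed in Section~\ref{sec:printed}.) \texttt{CBE} returns the index whose $k$-th digit is $1$ exactly when the user is declared present in $B_k$.

We denote by $p_{\rm m}$ and $p_{\rm f}$ the probabilities of missed detection and false alarm in one BG, and by $\Pe$ the probability that the returned index is not $i^*$.

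\subsection{Problem Statement}
Theorem~1 of \cite{ghatak} asserts that
\begin{align}
\Pe \leq L_1 \log N \exp\left(-\frac{GT}{2N\sigma^2\log N}\right).
\label{eq:claim}
\end{align}
There $L_1$ is the larger of two constants, which depend on $g, G, N, \sigma$, and $T$. Lemmas~2 and~3 of \cite{ghatak} assert that these constants exist and vanish with $g$, so that
\begin{align}
\lim_{g \to 0} L_1 = 0 \quad \text{for every } T .
\label{eq:limit}
\end{align}
The full statement to be proved is \eqref{eq:claim} together with \eqref{eq:limit}.

\section{Beam Selection Error with the LRT}
\label{sec:main}
\subsection{Probability of Missed Detection and False Alarm}
Expanding the square in the Gaussian density gives
\begin{align}
q_\mu({\bf y}) = h({\bf y})\, \mu^{-n/2} \exp\left(-\kappa\left(\frac{S}{\mu} + n\mu\right)\right),
\label{eq:density}
\end{align}
where $h({\bf y}) = (\kappa/\pi)^{n/2}\exp(2\kappa\sum_j y_j)$ does not depend on $\mu$.

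\begin{lemma}
\label{lem:key}
For the LRT,
\begin{align*}
p_{\rm m} + p_{\rm f} \leq \left(\frac{u}{v}\right)^{\frac{n(v-u)}{2(v+u)}} e^{-n\kappa (v-u)^2}.
\end{align*}
\end{lemma}
\begin{IEEEproof}
Take the weight $s = u/(u+v)$, for which
\begin{align*}
\frac{s}{u^2} + \frac{1-s}{v^2} &= \frac{1}{uv}, \\
s u^2 + (1-s) v^2 &= \frac{u^3+v^3}{u+v} = uv + (v-u)^2 .
\end{align*}
Substituting these two relations in \eqref{eq:density} gives
\begin{align}
q_{\mu_0}^{\,s}\, q_{\mu_1}^{\,1-s} = \left(\frac{u}{v}\right)^{n\left(\frac12 - s\right)} e^{-n\kappa(v-u)^2}\, q_{uv}.
\label{eq:identity}
\end{align}
At each ${\bf y}$, the LRT rejects the hypothesis with the smaller density. Hence,
\begin{align*}
p_{\rm m} + p_{\rm f} = \int \min\{q_{\mu_0}, q_{\mu_1}\} \leq \int q_{\mu_0}^{\,s}\, q_{\mu_1}^{\,1-s}.
\end{align*}
The lemma follows from \eqref{eq:identity}, since $\int q_{uv} = 1$ and $\frac12 - s = \frac{v-u}{2(v+u)}$.
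\end{IEEEproof}

\subsection{The Main Result}
\begin{theorem}
\label{thm:main}
For every $i^*$, \texttt{CBE} with the LRT satisfies \eqref{eq:claim} with
\begin{align*}
L_1 = \rho^{\,n}, \qquad \rho = \left(\frac{u}{v}\right)^{\frac{v-u}{2(v+u)}} e^{2\kappa uv}.
\end{align*}
Moreover, $L_1 \to 0$ as $g \to 0$, uniformly in $T$.
\end{theorem}
\begin{IEEEproof}
By \eqref{eq:E}, $n\kappa(v-u)^2 \geq E - 2n\kappa uv$, so Lemma~\ref{lem:key} gives $p_{\rm m} + p_{\rm f} \leq \rho^{\,n} e^{-E}$. The returned index is wrong exactly when at least one of its $\log N$ digits is wrong. Therefore,
\begin{align}
\Pe \leq \log N \, \max\{p_{\rm m}, p_{\rm f}\},
\label{eq:union}
\end{align}
and \eqref{eq:claim} follows. As $g \to 0$, we have $u \to 0$ and $v \to \sqrt{2G/N} > 0$, so $\rho \to 0$. Finally, $\rho$ does not depend on $T$, and $L_1 \leq \rho$ once $\rho \leq 1$.
\end{IEEEproof}

This proves \eqref{eq:claim} and \eqref{eq:limit}. It also yields Lemmas~2 and~3 of \cite{ghatak} for the LRT. They bound $p_{\rm m}$ and $p_{\rm f}$ by vanishing multiples of $e^{-E}$ and $e^{-2E}$, respectively. Since $E$ does not depend on $g$, the multiples $\rho^{\,n}$ and $\rho^{\,n} e^{E}$ serve.

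\section{Beam Selection Error with the Printed Threshold}
\label{sec:printed}
\subsection{Characterization of the Two Thresholds}
By \eqref{eq:density}, for all $\mu, \nu > 0$,
\begin{align}
\frac{q_\mu}{q_\nu} = \left(\frac{\nu}{\mu}\right)^{n/2} \exp\left(\kappa(\mu - \nu)\left(\frac{S}{\mu \nu} - n\right)\right).
\label{eq:ratio}
\end{align}
Thus, the LRT declares the user present when $S$ exceeds
\begin{align*}
\gamma^* = n\mu_0\mu_1\left(1 + \frac{2\sigma^2\ln(\mu_1/\mu_0)}{\mu_1 - \mu_0}\right).
\end{align*}
The threshold printed after \cite[Eq.~(4)]{ghatak} is instead, with $g' = N\mu_1/2$,
\begin{align}
\gamma &= \frac{4gg'\sigma^2}{\frac{2}{N}g' - g}\left[1 - \sqrt{\frac{Ng}{2g'}} + \frac{n(G-g)}{N\sigma^2}\right] \nonumber \\
&= Ng\left(nv^2 + \frac{2\sigma^2 v}{u+v}\right).
\label{eq:gamma}
\end{align}
The second line uses $v^2 - u^2 = 2(G-g)/N$. Among other differences, the term $n\ln(u/v)$ of the log-likelihood ratio appears in \cite{ghatak} as $u/v$. As a result, $\gamma$ is of order $g$ as $g \to 0$, whereas $\gamma^*$ is of order $g\ln(1/g)$.

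From here on, $p_{\rm m}$ and $p_{\rm f}$ refer to the rule $S > \gamma$, and $m = \sqrt{\gamma/n}$.

\subsection{Probability of Error}
\begin{lemma}
\label{lem:miss}
We have $p_{\rm m} \leq C_1 e^{-E}$, where
\begin{align*}
C_1 = (m/\mu_1)^{n/2} e^{2n\kappa m},
\end{align*}
and $C_1 \to 0$ as $g \to 0$.
\end{lemma}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:miss}.
\end{IEEEproof}

\begin{lemma}
\label{lem:false}
We have $p_{\rm f} \leq C_2 e^{-E}$, where
\begin{align*}
C_2 = 2^{n/2}\exp\left(-\frac{N}{8} - n\kappa\left(G - \frac{2G}{N} - g\right)\right).
\end{align*}
Moreover, with $Z_1, \ldots, Z_n$ independent standard Gaussians,
\begin{align}
\lim_{g \to 0} p_{\rm f} = \mathbb{P}\left(\sum_{j=1}^n Z_j^2 > N + \frac{nG}{\sigma^2}\right) > 0 .
\label{eq:floor}
\end{align}
\end{lemma}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:false}.
\end{IEEEproof}

In particular, $C_2 \leq e^{-N/8}$ for all $T$ whenever $(1 - 2/N)G - g \geq 2\sigma^2\ln 2$.

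\begin{theorem}
\label{thm:printed}
For every $i^*$, \texttt{CBE} with the threshold $\gamma$ satisfies \eqref{eq:claim} with $L_1 = \max\{C_1, C_2\}$. If $i^* \neq N-1$, then no choice of $L_1$ satisfies both \eqref{eq:claim} and \eqref{eq:limit} for this threshold.
\end{theorem}
\begin{IEEEproof}
The bound \eqref{eq:union} holds for any threshold, so the first statement follows from Lemmas~\ref{lem:miss} and~\ref{lem:false}. If $i^* \neq N-1$, some BG does not contain $i^*$, and a false alarm in it causes an error. Hence $\Pe \geq p_{\rm f}$, which does not tend to zero by \eqref{eq:floor}.
\end{IEEEproof}

The step that fails in \cite{ghatak} is in its Appendix~B. The false alarm constant there contains the factor $\sqrt{\zeta_0^{2-n}/(2(\zeta_0^2-1))}$, with $0 < \zeta_0 < 1$, which is claimed to vanish as $\zeta_0 \to 0$. The radicand is negative, and its modulus diverges for $n \geq 3$. Replacing $\gamma$ by $\gamma^*$ restores the whole statement, by Theorem~\ref{thm:main}.

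\subsection{Comparison with the Original Bound}
The missed detection constant of \cite[Appendix~A]{ghatak} is defined for $m < \mu_1$. Its parameters are $a_1 b_1 = 2n\kappa m$ and $\zeta_1 = \mu_1/m$, so it equals
\begin{align*}
\widetilde{C}_1 = e^{a_1b_1}\sqrt{\frac{\zeta_1^{2-n}}{2(\zeta_1^2-1)}} = \frac{C_1}{\sqrt{2(1 - \zeta_1^{-2})}} \geq \frac{C_1}{\sqrt2}.
\end{align*}
In this range, Appendix~\ref{app:miss} proves Lemma~\ref{lem:miss} with the constant $C_1/2$, which is smaller than $\widetilde{C}_1$.

The prefactor of Theorem~\ref{thm:main} can be compared with $\widetilde{C}_1$ as well. Let $t = v/u$. By \eqref{eq:gamma}, $m \geq \sqrt{N}uv$, so $C_1 \geq (\sqrt{N}/t)^{n/2}e^{2n\kappa uv}$. The tangent to $\ln t$ at $t = 3$ shows that $\ln t \leq (t+1)/3$, so $t^{2/(t+1)} \leq e^{2/3} < 2$. Therefore,
\begin{align*}
\rho^{\,n} = \left(\frac{t^{2/(t+1)}}{t}\right)^{n/2} e^{2n\kappa uv} \leq \sqrt{2}\left(\frac{4}{N}\right)^{n/4}\widetilde{C}_1 .
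\end{align*}
For $N \geq 16$, our prefactor for both errors together is thus at most the original one for missed detection alone, and the ratio decays exponentially in $T$.

\section{Conclusion}
\label{sec:conc}
The error bound for \texttt{CBE} with the LRT, including its vanishing prefactor, follows from the identity \eqref{eq:identity} and a union bound. Neither the value of the threshold nor the law of the test statistic is needed. With the printed threshold, the exponential bound still holds, but false alarms persist as the sidelobes disappear. An implementation should therefore use $\gamma^*$ in order to obtain the full guarantee.

\appendices
\section{Proof of Lemma~\ref{lem:miss}}
\label{app:miss}
If $m \geq \mu_1$, then $C_1 e^{-E} \geq 1$ by \eqref{eq:E}, and the bound is trivial. If $m < \mu_1$, the ratio $q_{\mu_1}/q_m$ increases with $S$ by \eqref{eq:ratio}. On the set $\{S \leq \gamma\} = \{S \leq nm^2\}$, we therefore have
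\begin{align*}
\frac{q_{\mu_1}}{q_m} \leq \left(\frac{m}{\mu_1}\right)^{n/2} e^{-n\kappa(\mu_1 - m)^2/\mu_1} \leq C_1 e^{-E}.
\end{align*}
The last step uses $(\mu_1 - m)^2/\mu_1 \geq \mu_1 - 2m$ and \eqref{eq:E}. The same set lies in the half-space $\{\sum_j y_j \leq nm\}$, which has probability $1/2$ under $q_m$. Integrating against $q_m$ gives $p_{\rm m} \leq \frac12 C_1 e^{-E}$. Finally, as $g \to 0$, we have $m \to 0$ by \eqref{eq:gamma} and $\mu_1 \to 2G/N$, so $C_1 \to 0$.

\section{Proof of Lemma~\ref{lem:false}}
\label{app:false}
Since $Nv^2 \geq 2G$ and $v > u$, \eqref{eq:gamma} gives $\gamma/g \geq 2nG + N\sigma^2$. On the set $\{S > \gamma\}$, \eqref{eq:ratio} then gives
\begin{align*}
\frac{q_g}{q_{2g}} &= 2^{n/2} e^{n\kappa g - \kappa S/(2g)} \\
&\leq 2^{n/2} e^{-N/8 - n\kappa(G-g)} = C_2 e^{-E}.
\end{align*}
Integrating against $q_{2g}$ proves the bound.

For the limit, write $y_j = g + \sqrt{2\sigma^2 g}\,Z_j$. By \eqref{eq:gamma}, a false alarm is the event
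\begin{align*}
\sum_{j=1}^n \left(Z_j + \sqrt{2\kappa g}\right)^2 > \frac{Nv}{u+v} + \frac{nNv^2}{2\sigma^2}.
\end{align*}
As $g \to 0$, the left side tends to $\sum_j Z_j^2$ and the right side tends to $N + nG/\sigma^2$. These limits are equal with probability zero, so \eqref{eq:floor} follows by bounded convergence.

\end{document}
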